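# Reinforcement Learning with LTL and ω-Regular Objectives in Markov Games via a Polynomial Translation to Average Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Markov decision processes, every ω-regular objective can be replaced by a limit-average reward without knowledge of the transition probabilities, using a reward machine of exponential size. We study the same question for zero-sum Markov games with simultaneous moves, and show that reward machines fail there. Our main result is that a translation exists, and has polynomial size, once the machine may pause the environment and ask each player for a bit. The machine reads only labels, pays only 0 or 1, and preserves the value exactly for all transition probabilities. A single near-optimal discounted solution of the translated game can be decoded into a near-optimal infinite-memory strategy for the original objective. For a fixed automaton and number of actions, the machine has size $O(n\log n)$ for games with $n$ states, and we prove a lower bound of $\Omega(n)$.

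## 1 Introduction

Linear temporal logic (LTL) and ω-regular languages describe what an agent should achieve, whereas most reinforcement learning (RL) algorithms maximise rewards. A translation between the two is useful for learning only if it can be built before the environment is known. Alur et al. [1] asked whether such a translation to limit-average rewards exists. Le, Wagner, Witzman, Rabinovich and Ong [22] constructed one for Markov decision processes (MDPs). Their reward machine records the transitions seen so far and pays the agent for committing to a deterministic memoryless policy in an accepting end component. It has exponentially many states.

The standard model of competitive RL is the zero-sum Markov game, also called a concurrent stochastic game, in which an opponent moves at the same time as the agent. Here there may be no suitable policy to commit to. Optimal strategies need not exist, and near-optimal ones may need both randomisation and infinite memory [9, 21]. The known reductions from parity to average-reward games concern turn-based games, and in the stochastic case their rewards depend on the transition probabilities [7].

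We show that average rewards nevertheless capture every ω-regular objective in Markov games. Simultaneous moves, which cause the difficulty, also provide the solution: a small game between the two players can take the square root of a discount rate without knowing that rate.

### Contributions

1. Ordinary reward machines do not preserve near-optimality in Markov games, even for a known game with three states (Proposition 2).
2. Our main result (Theorem 7) translates every deterministic parity automaton into an *interactive* reward machine of polynomial size. The translation needs only bounds on the numbers of states and actions, and it preserves the value exactly.
3. Strategies translate back, again without knowledge of the transition probabilities. From one memoryless discounted solution we obtain a softmax strategy whose logits are linear in the numbers of visits to even priorities (Theorem 5). Hence off-the-shelf algorithms for discounted games learn ω-regular objectives in the limit (Theorem 13).
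4. The growth of our machine with the number of states is optimal up to a logarithmic factor (Theorem 12). For MDPs and turn-based games, a single machine serves environments of every size (Proposition 11).

**Outline.** Section 2 fixes notation. Section 3 gives the negative result and defines interactive machines. Section 4 solves the problem assuming that each priority can have its own discount factor, and Section 5 removes this assumption. Section 6 treats learning, and Section 7 discusses earlier work.

## 2 Background

A *Markov game* $\mathcal G=(S,A,B,s_0,P)$ has a finite state set $S$ and finite action sets $A$ for the *agent* and $B$ for the *opponent*. In state $s$ the players simultaneously choose $a$ and $b$, and the game moves to $s'$ with probability $P(s,a,b,s')$. We write $p_{\min}$ for the least positive transition probability.

A *strategy* maps histories, which include both players' past actions, to distributions over actions. It is *memoryless* if it depends only on the current state. Memoryless strategies may randomise.

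**ω-Regular Objectives.** Transitions carry labels $\ell(s,a,b,s')\in 2^{AP}$. A *deterministic parity automaton* (DPA) $\mathcal A=(Q,q_0,\delta,c)$ reads these labels and has priorities $c:Q\to\{1,\dots,d\}$. It accepts if the largest priority visited infinitely often is even. DPAs recognise exactly the ω-regular languages, which include all LTL properties. The *guarantee* of an agent's strategy $\sigma$ and the *value* are
$$J_{\mathcal A}(\sigma):=\inf_\tau \mathbb P^{\sigma,\tau}[\mathcal A\text{ accepts}],\qquad \mathrm{val}_{\mathcal A}:=\sup_\sigma J_{\mathcal A}(\sigma).$$

**Example 1.** A courier waits (0) or dashes (1), while a guard rests (0) or fires (1). If both choose 0, nothing happens. If exactly one chooses 1, a delivery is made and the transition is labelled $p$. If both choose 1, the courier is destroyed. The objective $\Box\Diamond p$ asks for infinitely many deliveries.

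Dashing with probability $\varepsilon2^{-k}$ while attempting the $k$-th delivery guarantees $1-\varepsilon$. Every finite-memory strategy has guarantee 0 [21, §4].

**Reward Objectives.** For a game paying reward $r_t$ at step $t$, define
$$J_\gamma(\sigma):=\inf_\tau\mathbb E^{\sigma,\tau}\Big[(1-\gamma)\sum_{t\ge0}\gamma^tr_t\Big],\qquad J_{\rm avg}(\sigma):=\inf_\tau\liminf_{T\to\infty}\mathbb E^{\sigma,\tau}\Big[\frac1T\sum_{t<T}r_t\Big].$$
Their suprema over $\sigma$ are $\mathrm{val}_\gamma$ and $\mathrm{val}_{\rm avg}$. A strategy is *$\varepsilon$-optimal* if its guarantee is within $\varepsilon$ of the value. We use two classical theorems about finite games.

- **Shapley [25].** In the discounted game, each player has a memoryless strategy securing $\mathrm{val}_\gamma$ from every state.
- **Mertens and Neyman [23].** We have $\lim_{\gamma\to1}\mathrm{val}_\gamma=\mathrm{val}_{\rm avg}$. For every $\varepsilon>0$, each player has a strategy that secures $\mathrm{val}_{\rm avg}$ up to $\varepsilon$ as the expected average of the first $T$ rewards, for all $T\ge T_0(\varepsilon)$ and against all opposing strategies.

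## 3 Negative Result and Interactive Reward Machines

An ordinary *reward machine*, in the sense of [22], is a finite deterministic automaton that reads transitions and emits real rewards. Since optimal strategies need not exist in games, a translation should preserve near-optimality, as that of [22] does in MDPs. Ordinary machines cannot do this.

**Proposition 2.** *There is a three-state game in which $\Diamond\Box\neg p$ has value 1 and the following holds. For every reward machine there is $\kappa>0$ such that, for every $\varepsilon>0$, some $\varepsilon$-optimal strategy for the limit-average reward guarantees $\Diamond\Box\neg p$ with probability at most $1-\kappa/2$.*

*Proof.* The states are $s$, *win* and *lose*. The last two are absorbing, and the loop at *lose* is labelled $p$. The moves at the initial state $s$ are as follows, and there are no other labels.

| | wait | probe | strike |
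|---|---|---|---|
| 0 | $s$ | $s$, labelled $p$ | *win* |
| 1 | $s$ | *win* | *lose* |

Playing 1 with a fixed probability $\eta>0$ guarantees $1-\eta$, so the value is 1.

Fix a reward machine, and let $\mathrm{val}(z)$ be the limit-average value of a state $z$ in its product with the game. Take Mertens–Neyman strategies $\sigma_k$, defined from every initial state, with errors $\varepsilon_k\to0$ and horizons $T_k$. Under $\sigma_k$ started at $z$,
$$\mathbb E[\mathrm{val}(z_T)]\ge \mathrm{val}(z)-\varepsilon_k\quad\text{for every }T\text{ and every opponent},\tag{1}$$
because the opponent could switch to a near-optimal strategy at time $T$.

Let $\alpha_k(u)$ be the probability that $\sigma_k$, started at $s$ with machine state $u$, opens with action 1. After passing to a subsequence, $\alpha_k(u)\to\alpha(u)$ for every $u$. Let $\kappa$ be half the least positive $\alpha(u)$, or $1/2$ if there is none. Given $\varepsilon$, pass to a further subsequence, indexed by $k\ge1$, such that:

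- $\varepsilon_k\le\varepsilon2^{-k}$;
- $\alpha_k(u)\le2^{-k-1}$ if $\alpha(u)=0$;
- $\alpha_k(u)\ge\kappa$ if $\alpha(u)>0$.

Let $\sigma$ play in blocks, starting $\sigma_k$ afresh in block $k$ and following it for $\max(T_k,kT_{k+1})$ steps. By (1), every initial part of block $k$ of length at least $T_k$ has expected average reward at least $\mathrm{val}_{\rm avg}-\varepsilon$. A shorter initial part occupies at most a fraction $1/(k-1)$ of the elapsed time. Hence $\sigma$ is $\varepsilon$-optimal.

Now let the opponent wait except at the first step of each block, where it probes if $\alpha(u)=0$ and strikes otherwise. The probability that a probe ever leads to *win* is at most $1/2$. In the remaining cases, either $p$ occurs infinitely often or the opponent strikes. A strike leads to *lose* with conditional probability at least $\kappa$. ∎

We therefore let the machine interact with the players.

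**Definition 3.** An *interactive reward machine* (IRM) $\mathcal R$ has a finite state set $U$, an initial state $u_0$ and rewards $r:U\to[0,1]$. Each state is of one of two kinds.

- An *external* state has a successor for each label.
- An *internal* state $u$ has finite action sets $A_u,B_u$ and a distribution over successors for each pair in $A_u\times B_u$.

The game $\mathcal G\otimes\mathcal R$ has states $(s,u)$ and pays $r(u)$. If $u$ is external, the players make one move in $\mathcal G$, whose label updates $u$. If $u$ is internal, $s$ stays fixed and the players' internal actions update $u$. The *size* of $\mathcal R$ is its total number of states and internal actions.

**Remarks.** An IRM sees only the labels of $\mathcal G$, so it is *abstract* in the terminology of [1]. A simulator for $\mathcal G$ immediately gives one for $\mathcal G\otimes\mathcal R$. Internal moves are needed only in training: the strategies we finally obtain are played in $\mathcal G$.

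## 4 Warm-Up: Each Priority Has Its Own Discount Factor

Fix a DPA $\mathcal A$ and a game $\mathcal G$ with at most $n$ states and at most $m$ actions per player. Put
$$N:=n|Q|,\qquad K:=(8N)^{Nm+d},\qquad C:=(2m/p_{\min})^N.$$
The constant $C$ appears only in error bounds and in no construction.

### 4.1 Product and Stopping Games

The product of $\mathcal G$ and $\mathcal A$ has state set $V=S\times Q$ and initial state $v_0=(s_0,q_0)$. We keep the names $P$ and $c$ for its transition function and priorities. Let $r(v):=1$ if $c(v)$ is even, and $r(v):=0$ otherwise.

A vector $\rho\in(0,\infty)^d$ of *stopping odds* defines a stopping game. On each visit to $v$, before the players move, the game ends with probability $\rho_{c(v)}/(1+\rho_{c(v)})$ and pays $r(v)$.

For memoryless strategies $x,y$, let $f[x,y,\rho](v)$ be the expected payoff from $v$. Against $x$ the opponent faces a discounted MDP, so the guarantee of $x$ is
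$$f[x,\rho](v):=\min_{y:V\to B}f[x,y,\rho](v).$$
Rearranging the Bellman inequality for $f=f[x,\rho]$ gives, for all $v$ and $b$,
$$\sum_{a,v'}x(v,a)P(v,a,b,v')f(v')\ \ge\ f(v)+\rho_{c(v)}\big(f(v)-r(v)\big).\tag{2}$$

Call $\rho$ *separated* if $\rho_d<1$ and $\rho_i\le\rho_{i+1}^{2K}$ for all $i<d$. Stopping games with widely separated odds are known to approximate the parity value [3, 10, 15]. By Example 1, however, their memoryless solutions can be worthless for the parity objective. We show how to repair any such solution.

### 4.2 Decoder and Correctness

Fix a memoryless $x$ and a separated $\rho$. Collect their entries in one positive vector $z$, indexed by
$$I:=\{(v,a):x(v,a)>0\}\cup\{1,\dots,d\}.$$
Thus $z(v,a)=x(v,a)$ and $z(i)=\rho_i$. Let $e:=-\log_2z\ge0$, taken coordinatewise, and $L:=e(d)/(2K)>0$.

**Lemma 4.** *For every priority $i$ there is $g_i\in\mathbb N^I$ such that:*

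1. *$g_i(i)\ge1$, and $g_i(j)=0$ for all priorities $j>i$;*
2. *if $\varphi\in\mathbb Z^I$ satisfies $\|\varphi\|_1\le4N$ and $\varphi\cdot g_i>0$, then $\varphi\cdot e\ge L$.*

*Proof.* Dirichlet's simultaneous approximation theorem gives an integer $1\le\nu\le(8N)^{|I|}\le K$ and $g_i\in\mathbb Z^I$ with
$$\big\|\nu e/e(i)-g_i\big\|_\infty<1/(8N).$$
Then $g_i\ge0$ and $g_i(i)=\nu$. For $j>i$, separation gives $\nu e(j)/e(i)\le1/2$, so $g_i(j)=0$. In part 2 we have $\varphi\cdot g_i\ge1$, and hence $\nu\,\varphi\cdot e/e(i)\ge1/2$. Therefore $\varphi\cdot e\ge e(i)/(2K)\ge L$. ∎

The *decoded strategy* $\sigma_{x,\rho}$ keeps one counter $t_i$ for each even priority $i$, holding the number of earlier steps spent at that priority. Define, coordinatewise,
$$z_t:=z\cdot2^{-\sum_{i\text{ even}}t_ig_i}.$$
At $v$, the strategy plays each action $a$ in the support of $x(v)$ with probability
$$x_t(v,a):=z_t(v,a)\Big/\sum_{a'}z_t(v,a').$$
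This definition does not involve $P$.

**Theorem 5.** *For every memoryless $x$ and separated $\rho$,*
$$J_{\mathcal A}(\sigma_{x,\rho})\ \ge\ f[x,\rho](v_0)-2dC\rho_d^{1/(2K)}.$$

For the proof, let $f_t$ be the guarantee of $x_t$ in the stopping game with odds $z_t(1),\dots,z_t(d)$. In particular, $f_0=f[x,\rho]$. Incrementing a counter may change probabilities by large factors, but it barely changes this guarantee (see Appendix A).

**Lemma 6.** *If $t'$ is obtained from $t$ by incrementing $t_i$, then $\|f_{t'}-f_t\|_\infty\le C2^{-L-t_i}$.*

*Proof of Theorem 5.* Fix any opponent. Let $v_k$ and $t(k)$ be the state and counters at step $k$, and put $M_k:=f_{t(k)}(v_k)\in[0,1]$. With $i=c(v_k)$, define a gain and a loss:
$$G_k:=\begin{cases}z_{t(k)}(i)\,M_k&i\text{ odd}\\0&i\text{ even,}\end{cases}\qquad \Lambda_k:=\begin{cases}0&i\text{ odd}\\2C\,2^{-L-t_i(k)}&i\text{ even.}\end{cases}$$
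We claim that
$$\mathbb E[M_{k+1}\mid\text{history up to }v_k]\ \ge\ M_k+G_k-\Lambda_k.\tag{3}$$
For odd $i$ the counters do not change, and (3) follows from (2). For even $i$, inequality (2) loses at most $z_t(i)\le2^{-e(i)-t_i}\le2^{-L-t_i}$. The increment loses at most $C2^{-L-t_i}$ more, by Lemma 6.

Each value of each counter is charged at most once. On every run, therefore,
$$\sum_k\Lambda_k\le\eta:=2dC2^{-L}=2dC\rho_d^{1/(2K)}.$$
So $M_k+\sum_{l<k}\Lambda_l$ is a bounded submartingale, and $M_k$ converges almost surely to some $M_\infty$. Summing (3) gives $\mathbb E[M_\infty]\ge M_0-\eta$ and $\mathbb E[\sum_kG_k]\le1+\eta$.

Consider a rejected run on which $M_k$ converges and $\sum_kG_k<\infty$. Its largest recurring priority $i$ is odd. By Lemma 4(1), $z_t(i)$ depends only on counters $t_j$ with $j>i$, and these eventually stop changing. Thus $G_k$ is a fixed positive multiple of $M_k$ for infinitely many $k$, which forces $M_\infty=0$.

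Hence $M_\infty\le\mathbf 1[\mathcal A\text{ accepts}]$ almost surely. Taking expectations proves the theorem. ∎

The same statement holds for the opponent, with the same proof: replace $r$ by $1-r$ and exchange "even" and "odd".

## 5 Main Result

We now produce all the stopping odds from a single discount factor, using a machine that does not know this factor. Put $h:=\lceil\log_2K\rceil+2$, which is $O((Nm+d)\log(8N))$.

**Theorem 7.** *Given a DPA $\mathcal A$ and bounds $n,m$, one can construct in time polynomial in $n,m,|\mathcal A|$ an IRM $\mathcal R$ of size $O(|Q|dh)$ with rewards in $\{0,1\}$. There are also a number $\gamma_0<1$ and a map $\mathrm{dec}$, both independent of the transition probabilities, such that the following hold for every labelled game $\mathcal G$ with at most $n$ states and $m$ actions per player.*

1. *The value is preserved: $\mathrm{val}_{\rm avg}(\mathcal G\otimes\mathcal R)=\mathrm{val}_{\mathcal A}(\mathcal G)$.*
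2. *For every $\gamma\in[\gamma_0,1)$ and every memoryless strategy $X$ of the agent in $\mathcal G\otimes\mathcal R$,*
$$\mathrm{val}_{\mathcal A}-J_{\mathcal A}(\mathrm{dec}(X,\gamma))\ \le\ \mathrm{val}_\gamma-J_\gamma(X)+2\varepsilon(\gamma),$$
*where $\varepsilon(\gamma):=4dC(1-\gamma)^{2^{-h(d+1)}}$ tends to 0 as $\gamma\to1$.*

*Part 2 also holds with the roles of the players exchanged.*

### 5.1 Ladders

A *ladder of height $k$* has rungs $1,\dots,k$. It is entered on rung $k$ and left by climbing to position $k+1$. On rung $j$, each player shows a bit:

| | 0 | 1 |
|---|---|---|
| **0** | descend to $\max(j-1,1)$ | climb to $j+1$ |
| **1** | climb to $j+1$ | fall, and never leave |

The machine $\mathcal R$ contains, for each $q\in Q$, a ladder of height $h\,c(q)$ made of internal states. Its exit is an external state, also called $q$. On reading a label $l$ there, the machine enters the ladder of $\delta(q,l)$. It starts by entering the ladder of $q_0$.

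The state $q$ and all its rungs pay 1 if $c(q)$ is even, and 0 otherwise. A fall leads to an absorbing internal state with the same reward. This completes the construction, which has at most $|Q|(hd+1)+2$ states.

To analyse it, fix $\gamma=1-\lambda\in(0,1)$ and define
$$w_0:=1,\qquad w_j:=\frac{\gamma}{1+\sqrt{1-\gamma w_{j-1}}},\qquad \zeta_j:=1-\gamma w_j,\qquad\theta_j:=\frac1{w_0\cdots w_{j-1}}.$$
After a fall, set $\theta:=0$. A player is *$\gamma$-balanced* if on rung $j$ it shows 0 with probability $w_j/\gamma\in(0,1)$.

**Lemma 8.** *Suppose one player is $\gamma$-balanced and the other plays arbitrarily.*

1. *On rung $j$, the next position $j'$ satisfies $\gamma\,\mathbb E[\theta_{j'}]=\theta_j$.*
2. *The time $T$ taken to leave a ladder of height $k$ satisfies $\mathbb E[\gamma^T]=w_k$, where $\gamma^\infty=0$.*
3. *$\tfrac14\lambda^{2^{-j}}\le\zeta_j\le4\lambda^{2^{-j}}$ for all $j\ge0$.*

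*Proof.* Let $\beta:=\sqrt{\zeta_{j-1}}$. The balanced player shows 0 with probability $1/(1+\beta)$, and $w_{j-1}w_j=1-\beta$. A descent therefore leads to weight $(1-\beta)\theta_{j+1}$. This includes the case $j=1$, since $w_0=1$.

If the other player shows 1, the expected weight is $\theta_{j+1}/(1+\beta)$. If it shows 0, the expected weight is
$$\frac{(1-\beta)\theta_{j+1}+\beta\theta_{j+1}}{1+\beta}=\frac{\theta_{j+1}}{1+\beta}.$$
Both equal $\theta_{j+1}w_j/\gamma=\theta_j/\gamma$, proving part 1.

Consequently $\gamma^t\theta_{j_t}$, stopped at $T$, is a bounded martingale with limit $\gamma^T\theta_{k+1}$. This gives part 2.

Finally, $\zeta_0=\lambda$ and $\zeta_j=(1-\gamma^2+\beta)/(1+\beta)$, so
$$\tfrac12\sqrt{\zeta_{j-1}}\le\zeta_j\le2\lambda+\sqrt{\zeta_{j-1}}.$$
Part 3 follows by induction. ∎

Thus either player alone can make a ladder act as a prescribed amount of discounting.

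### 5.2 Correctness

Define the odds $\rho(\gamma)$ by $\rho_i:=\zeta_{hi}/(1-\zeta_{hi})$. Identify the external states of $\mathcal G\otimes\mathcal R$ with $V$.

**Lemma 9.** *Let $X$ be memoryless in $\mathcal G\otimes\mathcal R$, with restriction $x$ to $V$. Then $J_\gamma(X)\le f[x,\rho(\gamma)](v_0)$, with equality if $X$ is $\gamma$-balanced on all rungs.*

*Proof.* Let $Y$ be a memoryless strategy of the opponent with restriction $y$, and suppose one of $X,Y$ is balanced on all rungs. Let $F(v)$ be the discounted payoff from the entry to the ladder of $v$, and put $k=h\,c(v)$.

The reward is $r(v)$ until the next ladder is entered, which takes $T+1$ steps. Given $T<\infty$, the next product state is independent of $T$. Since $\mathbb E[\gamma^{T+1}]=1-\zeta_k$ by Lemma 8,
$$F(v)=\zeta_k\,r(v)+(1-\zeta_k)\sum_{a,b,v'}x(v,a)y(v,b)P(v,a,b,v')F(v').$$
The unique solution of this system is $f[x,y,\rho(\gamma)]$.

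For the inequality, take $y$ to be a best reply to $x$ in the stopping game and take $Y$ balanced. For equality when $X$ is balanced, take $Y$ to be a memoryless best reply to $X$. ∎

*Proof of Theorem 7.* By Lemma 8(3), $\log\rho_i/\log\lambda\to2^{-hi}$ as $\gamma\to1$. Hence $\log\rho_i/\log\rho_{i+1}\to2^h\ge4K$. There is therefore $\gamma_0$, independent of $P$, such that for all $\gamma\ge\gamma_0$ the vector $\rho(\gamma)$ is separated and $\rho_d\le8\lambda^{2^{-hd}}$. It follows that $\rho_d^{1/(2K)}\le2\lambda^{2^{-h(d+1)}}$.

Set $\mathrm{dec}(X,\gamma):=\sigma_{x,\rho(\gamma)}$. Theorem 5 and Lemma 9 give
$$J_{\mathcal A}(\mathrm{dec}(X,\gamma))\ge J_\gamma(X)-\varepsilon(\gamma).\tag{4}$$
Taking $X$ optimal shows that $\mathrm{val}_{\mathcal A}\ge\mathrm{val}_\gamma-\varepsilon(\gamma)$.

Ladders are symmetric in the players. Decoding an optimal memoryless strategy of the opponent therefore holds the acceptance probability to at most $\mathrm{val}_\gamma+\varepsilon(\gamma)$. Hence
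$$|\mathrm{val}_{\mathcal A}-\mathrm{val}_\gamma|\le\varepsilon(\gamma).\tag{5}$$
Part 1 follows from (5) and the Mertens–Neyman theorem. Part 2 follows from (4) and (5). ∎

### 5.3 Special Cases and a Lower Bound

The following three results are proved in Appendix B. First, for deterministic Büchi objectives, *every* strategy of the average-reward game can be translated back.

**Proposition 10.** *Suppose $d=2$, and let $\eta>0$. There is a map, independent of $P$, that takes each strategy $\Sigma$ of the agent in $\mathcal G\otimes\mathcal R$ to a strategy $\sigma$ in $\mathcal G$ with $J_{\mathcal A}(\sigma)\ge J_{\rm avg}(\Sigma)-\eta$.*

Second, no bounds on the environment are needed if it is *turn-based*, meaning that in each state only one player's action affects the successor and the label. This includes MDPs, where no abstract ordinary machine works for $\Box\Diamond p$ [1, Thm. 3].

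**Proposition 11.** *The machine with $h=1$, of size $O(|Q|d)$, preserves the value of every finite turn-based game. In each such game, for all $\gamma$ close enough to 1, every $\gamma$-discount optimal memoryless strategy that is deterministic on $V$ restricts to an optimal strategy for $\mathcal A$.*

Third, with simultaneous moves the machine has to grow with the game.

**Theorem 12.** *Every IRM that preserves the value of $\Box\Diamond p$ in all games with at most $n+1$ states and two actions per player has size $\Omega(n)$.*

Theorem 7 gives size $O(n\log n)$ in this setting.

## 6 Convergence for ω-Regular and LTL Objectives in Markov Games

Given a generative model of a discounted Markov game, one can compute a memoryless strategy that is $\varepsilon$-optimal with probability at least $1-\xi$ [27]. Let $\mathtt{Discounted}(\cdot,\gamma,\varepsilon,\xi)$ be any such algorithm. We combine it with our decoder, using the parameter schedule of [22].

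> **Algorithm 1.** Build $\mathcal R$ from $\mathcal A,n,m$. For $k=2,3,\dots$:
> 1. Set $\gamma_k:=\max(\gamma_0,1-1/k)$.
> 2. Compute $X_k:=\mathtt{Discounted}(\mathcal G\otimes\mathcal R,\gamma_k,1/k,1/k^2)$.
> 3. Output $\sigma_k:=\mathrm{dec}(X_k,\gamma_k)$.

**Theorem 13.** *Almost surely, $J_{\mathcal A}(\sigma_k)\to\mathrm{val}_{\mathcal A}$.*

*Proof.* By the Borel–Cantelli lemma, almost surely only finitely many calls fail. After a successful call, Theorem 7 bounds the error by $1/k+2\varepsilon(\gamma_k)$, which tends to 0. ∎

**Discussion.** Unlike in MDPs, the outputs cannot be required to become exactly optimal. In the game of Proposition 2, a strategy that ever risks action 1 can lose to a strike, and one that never does loses to perpetual probing. That game has no optimal strategy.

## 7 Related Work and Conclusion

The closest result in RL is the translation of Le et al. [22], which answers a question of Alur et al. [1]. Their machine is exponential and applies to MDPs, but it needs no interaction. Other reductions for MDPs and turn-based games have parameters that must suit the environment [16, 17], or restrict the environments and objectives [20]. Reductions between turn-based stochastic games use the transition probabilities [5, 7]. He and Parker [19] study PAC learning of concurrent games directly.

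For concurrent games, de Alfaro, Henzinger and Majumdar [10] express the parity value as an iterated limit with several discount factors; see also [15]. Asadi et al. [3] make this quantitative using geometrically separated exponents, as we do. A recent preprint [2] gives polynomial-time approximation of values, including parity values, when the game is given explicitly. To our knowledge, two things here are new: one fixed average-reward game structure that is exact for all transition probabilities, and the decoding of a single memoryless solution into a parity strategy.

Several of our tools have precedents. A single rung is the hide-or-run game of Everett [11]. Fractional powers of the discount rate go back to Bewley and Kohlberg [6], and iterated guessing games give the doubly exponential lower bounds of [18]. Strategies that count visits appear in the qualitative theory of [9]. The forest formula was applied to stochastic games in [24, 26], and monomial families of memoryless strategies were studied in [13]. Using Diophantine approximation to preserve signs of small linear forms is an idea of Frank and Tardos [12].

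**Conclusion.** In zero-sum Markov games, every ω-regular objective can be expressed by limit-average rewards. The overhead is polynomial in the automaton and the dimensions of the game, and no knowledge of the dynamics is required. Algorithms for discounted games then yield near-optimal strategies for the logical objective, even when these need infinite memory.

**Limitations.** We assume finite, fully observed, zero-sum games, and training in which both players act on the ladders. For general DPAs our decoder takes memoryless discounted solutions, not arbitrary average-reward strategies. Proposition 2 shows that some departure from the notion of translation in [22] is necessary, but we have not shown that both interaction and decoding are. Our polynomial bound concerns size, not learning time: the error bound requires $1-\gamma$ to be doubly exponentially small, and exhaustive search in Lemma 4 takes exponential time.

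## A Supplementary Materials for Section 4

We use the forest formula [14, Ch. 6, Lemma 3.3]. Consider a Markov chain with transient states $V$ and absorbing states $0,1$, whose transition probabilities from each $v$ are proportional to weights $W(v,\cdot)$. A *forest* is a map $\phi:V\to V\cup\{0,1\}$ without cycles, and its weight is $\prod_vW(v,\phi(v))$. The probability of absorption at 1 from $v$ is the total weight of the forests leading from $v$ to 1, divided by the total weight of all forests.

*Proof of Lemma 6.* Since $f_t$ is a minimum over $y:V\to B$, it suffices to prove the bound for a fixed $y$ and a fixed starting state. The stopping game is then a Markov chain with weights
$$W(v,v')=\sum_az_t(v,a)P(v,a,y(v),v'),\qquad W(v,r(v))=z_t(c(v))\sum_az_t(v,a).$$
By the forest formula, its payoff is
$$\frac{\sum_{\mu\in E}\alpha_\mu z_t^\mu}{\sum_{\mu\in E}\beta_\mu z_t^\mu}.$$
Here $E\subseteq\mathbb N^I$ is a nonempty set of exponent vectors with $\|\mu\|_1\le2N$. Neither $E$ nor the coefficients depend on $t$, and
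$$0\le\alpha_\mu\le\beta_\mu,\qquad\beta_\mu\ge p_{\min}^N,\qquad\sum_\mu\beta_\mu\le(2m)^N.$$
The last bound holds because each row of $W$ sums to at most $2m$ when all variables equal 1.

Choose $\mu^*\in E$ minimising $\mu\cdot e$. Then $(\mu-\mu^*)\cdot g_j\ge0$ for every $\mu\in E$ and every $j$. Otherwise Lemma 4(2) would give $(\mu^*-\mu)\cdot e\ge L>0$, contradicting minimality.

Divide the numerator and denominator by $z_t^{\mu^*}$, and call the results $Y_t$ and $Z_t$. Then $0\le Y_t\le Z_t$ and $Z_t\ge p_{\min}^N$. Their monomials are
$$z_t^{\mu-\mu^*}=2^{-(\mu-\mu^*)\cdot e-\sum_jt_j(\mu-\mu^*)\cdot g_j}.$$
Incrementing $t_i$ changes such a monomial only if $(\mu-\mu^*)\cdot g_i\ge1$. In that case the monomial decreases, and by Lemma 4(2) it was at most $2^{-L-t_i}$.

Thus $Y_t-Y_{t'}=a$ and $Z_t-Z_{t'}=b$, where $0\le a\le b\le(2m)^N2^{-L-t_i}$. Therefore
$$\left|\frac{Y_t}{Z_t}-\frac{Y_{t'}}{Z_{t'}}\right|=\frac{|a-b\,Y_{t'}/Z_{t'}|}{Z_t}\le\frac b{Z_t}\le C2^{-L-t_i}.\qquad∎$$

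## B Supplementary Materials for Section 5

### B.1 Büchi Objectives and Turn-Based Games

*Proof of Proposition 10.* For each $k\ge1$, use Lemma 8(3) to choose $\gamma_k$ for which $w_h,w_{2h}\ge1-\eta2^{-k-1}$. Choose $T_k$ with $\gamma_k^{T_k}\le1/2$.

The strategy $\sigma$ follows $\Sigma$ and simulates the ladders privately. On the $k$-th ladder it uses a fictitious $\gamma_k$-balanced opponent. If this ladder is not left within $T_k$ steps, the simulation *fails* and $\sigma$ plays a fixed action from then on. Conditioning on the public history makes $\sigma$ an ordinary strategy.

By Lemma 8(2), failure on ladder $k$ has probability at most $2\mathbb E[1-\gamma_k^T]\le\eta2^{-k}$. So the total failure probability is at most $\eta$.

Given an opponent $\tau$ in $\mathcal G$, let $\tau'$ follow $\tau$ on external moves and the fictitious opponent on internal moves. Couple the plays of $(\sigma,\tau)$ and $(\Sigma,\tau')$ until failure. If there is no failure and the run is rejected, priority 2 occurs only finitely often, so the rewards are eventually 0. The reverse Fatou lemma now gives $J_{\rm avg}(\Sigma)\le\mathbb P^{\sigma,\tau}[\mathcal A\text{ accepts}]+\eta$. ∎

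*Proof of Proposition 11.* Lemmas 8 and 9 hold for $h=1$. As $\gamma\to1$, they give stopping probabilities with $\zeta_d\to0$ and $\zeta_{i-1}/\zeta_i\to0$.

Fix deterministic memoryless $x,y$. With probability tending to 1, their Markov chain enters a recurrent class before stopping. Let $i$ be the largest priority in that class. Within the class, the expected time to the next visit to priority $i$ is bounded independently of $\gamma$. The expected number of such visits before stopping is at most $1/\zeta_i$. So the probability of stopping there at a lower priority is $O(\zeta_{i-1}/\zeta_i)$. Consequently,
$$f[x,y,\rho(\gamma)](v_0)\to\mathbb P^{x,y}[\mathcal A\text{ accepts}].$$

In turn-based stochastic parity games, including MDPs, both players have optimal deterministic memoryless strategies [8]. It follows that $f[x,\rho(\gamma)](v_0)\to J_{\mathcal A}(x)$ for each deterministic memoryless $x$.

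Extend a parity-optimal $x$ by balanced play on the rungs. Lemma 9 gives $\liminf\mathrm{val}_\gamma\ge\mathrm{val}_{\mathcal A}$. The same argument for the opponent gives $\limsup\mathrm{val}_\gamma\le\mathrm{val}_{\mathcal A}$, so the value is preserved.

Finally, each of the finitely many suboptimal deterministic $x$ satisfies $f[x,\rho(\gamma)](v_0)<\mathrm{val}_\gamma$ for all $\gamma$ near 1. By Lemma 9, it is then not the restriction of a discount optimal strategy. ∎

### B.2 The Lower Bound

*Proof of Theorem 12.* Let $\mathcal R$ be such a machine, of size $M$. We compare two games. Both have an absorbing state *dead*, and all transitions into *dead* are unlabelled.

- In $\mathcal I_\xi$, where $0<\xi<1$, there is one live state and only the agent acts. It may *idle*, producing no label, or *try*. Trying leads to *dead* with probability $\xi$, and otherwise produces $p$ and stays alive. The value of $\Box\Diamond p$ is 0.
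- The game $\mathcal H_n$ is a ladder of height $n$ in which a fall leads to *dead*. Climbing from rung $n$ produces $p$ and returns to rung $n$. The value is 1, because by Lemma 8 the agent can make its $k$-th exit fail with probability at most $\varepsilon2^{-k}$.

*Step 1: the machine detects risks that are polynomially related to the discount rate.* Let $\Omega$ be the set of $(\lambda,\xi)\in(0,1)^2$ for which $\mathrm{val}_{1-\lambda}(\mathcal I_\xi\otimes\mathcal R)\le1/100$.

Membership in $\Omega$ is equivalent to the existence of a memoryless opponent strategy and a vector that dominates its Bellman update for every action of the agent and has initial entry at most $1/100$. This is an existential formula with $O(M)$ variables and degree at most 3. Eliminating one block of $k$ quantified variables from a formula of bounded degree yields polynomials of degree $2^{O(k)}$ [4, Thm. 14.16]. So membership in $\Omega$ is determined by the signs of finitely many nonzero polynomials in $(\lambda,\xi)$ of degree at most $\Delta=2^{O(M)}$.

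In each polynomial, take the monomial $\lambda^a\xi^b$ with least $a$ and then least $b$. If $\lambda\le\xi^{\Delta+1}$, every other monomial is at most $\xi$ times this one. For small enough $\xi_0$, all the signs are therefore constant on the region
$$0<\xi<\xi_0,\qquad0<\lambda\le\xi^{\Delta+1}.\tag{6}$$
This region meets $\Omega$, because the discounted value tends to 0 as $\lambda\to0$ for each fixed $\xi$. Hence it is contained in $\Omega$.

*Step 2: a tall ladder imposes such a risk.* Suppose that $2^{n-1}>\Delta+1$. Let $\lambda\to0$, and put $\gamma=1-\lambda$ and $\gamma'=1-\lambda^2$. Define $w_j,\zeta_j,\theta_j$ using $\gamma'$, and put $\xi:=1-w_n$.

We have $\zeta_n-\lambda^2\le\xi\le\zeta_n$, so Lemma 8(3) gives $\xi=\Theta(\lambda^{2^{1-n}})$. Thus (6) holds for small $\lambda$. Moreover, $1\le\theta_j\le\theta_n\to1$ for $1\le j\le n$.

Let $F(u)$ be the $\gamma$-discounted value of $\mathcal I_\xi\otimes\mathcal R$ at the live state with machine state $u$. By Step 1, $F(u_0)\le1/100$. The value at $(\textit{dead},u)$ is at most $F(u)$, since a live agent can idle forever. If $u$ is external, with successors $u_\emptyset$ and $u_p$, then
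$$\gamma F(u_\emptyset)\le F(u)-\lambda r(u),\qquad\gamma w_nF(u_p)\le F(u)-\lambda r(u).\tag{7}$$

In $\mathcal H_n\otimes\mathcal R$, let the opponent play as follows. While the play is alive, it is $\gamma'$-balanced on external moves and copies its optimal memoryless strategy from $\mathcal I_\xi\otimes\mathcal R$ on internal moves. After death it plays optimally.

Put $\Phi_t:=\theta_jF(u)$ when the state at time $t$ is $(j,u)$, and $\Phi_t:=0$ after death. While the play is alive,
$$\lambda r_t+\gamma\,\mathbb E[\Phi_{t+1}\mid\text{history}]\le\Phi_t+\theta_n\lambda^2/\gamma'.\tag{8}$$
At internal states, this follows from the Bellman inequality for $F$, since $\theta_j\ge1$ and $r\ge0$. At external states, (7), Lemma 8(1) and the identity $\theta_n=w_n\theta_{n+1}$ give
$$\gamma\,\mathbb E[\Phi_{t+1}\mid\text{history}]\le(\theta_j/\gamma')\big(F(u)-\lambda r(u)\big),$$
which implies (8).

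Let $T$ be the first time at which the play is dead or $F(u_T)\ge1/10$. Summing (8) gives
$$\mathbb E\Big[\sum_{t<T}\lambda\gamma^tr_t+\gamma^T\Phi_T\Big]\le\theta_nF(u_0)+\theta_n\lambda/\gamma'\le\frac1{100}+o(1).$$
If the play is alive at time $T$, the continuation payoff is at most $1\le10\Phi_T$. If it is dead, the last move was external and unlabelled, so by (7) the expected continuation payoff is at most $F(u_T)\le F(u_{T-1})/\gamma<1/(10\gamma)$.

Hence $\mathrm{val}_\gamma(\mathcal H_n\otimes\mathcal R)\le1/5+o(1)$. This contradicts the preservation of the value 1. Therefore $2^{n-1}\le\Delta+1=2^{O(M)}$, and $M=\Omega(n)$. ∎
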